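# Optimal aggregation of uncertainty scores for structured reject option classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper uncertainty score orders inputs by their conditional risk, and this order is all that an optimal rejection strategy needs. We ask whether order still suffices when a prediction has $k$ parts, the score is proper for the parts, and the whole prediction must be accepted or rejected. It does not, and we determine how much is lost. When the part scores share one unknown scale, the best approximation factor attainable from unlabeled inputs is exactly $1+\frac13+\dots+\frac1{2k-1}$ for the SELE loss, and $\ln k+O(1)$ for the area under the risk-coverage curve. For each criterion, one rule attains the factor simultaneously for all conditional risks that are monotone, symmetric and submodular in the part scores. Among fixed formulas the maximum is optimal, with SELE factor $\sqrt k$, while the sum has no finite factor. We also show that the three standard rejection models, which are equivalent under a proper score, separate in this setting.

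## 1 Introduction

A predictor that may abstain has to know which predictions to withhold first. If the prediction is a sentence, a segmentation or a set of facial landmarks, the available uncertainty usually refers to its parts, whereas the decision to abstain concerns the whole.

Franc, Prusa and Voracek (2021) studied the cost-based model of Chow (1970), the bounded-improvement model of Pietraszek (2005), and their own bounded-coverage model. They proved that all three are solved by thresholding the conditional risk, with randomization at the threshold. Only the order of the risks matters, and they call a function preserving this order a *proper uncertainty score*. They assess scores by the area under the risk-coverage curve (AuRC) and by a pairwise loss named SELE.

In one of their benchmarks the loss is a sum over 68 landmarks. This suggests a question which, to our knowledge, has not been asked: *given a proper score for single landmarks, how well can one reject whole faces?* Order alone does not say whether one very doubtful part is worse than ten mildly doubtful ones. We call the smallest factor by which the optimum can always be approximated the *price of aggregation*. Our contributions are the following.

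1. We give an exact formula for the price, for any criterion that averages the risk over coverage levels with a positive weight, together with a rule that attains it. The rule needs no labels and does not depend on the loss.
2. We evaluate the formula. For $k$ scores on a common scale, the price is $1+\frac13+\dots+\frac1{2k-1}$ for SELE and $\ln k+O(1)$ for the AuRC. For scores on $k$ separate scales, the SELE price is $k$. The logarithmic guarantee also holds on every finite sample, without an additive error.
3. We show that the unlabeled inputs are essential. The best SELE factor of a fixed formula is exactly $\sqrt k$.
4. We find the price in each of the three rejection models. It is $(1+o(1))\ln k/\ln\ln k$ for the cost-based model, infinite for the bounded-improvement model, and exactly $k$ for the bounded-coverage model.

For 68 landmarks, the SELE factor is thus 68 with separate scales, 8.25 with a common scale and the best fixed formula, and 3.09 with a common scale and our rule.

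Section 2 states and solves the aggregation problem. Section 3 treats the three rejection models. Section 4 discusses related work and Section 5 concludes. All proofs are in the Appendix.

## 2 Part Scores and Their Optimal Aggregation

### 2.1 Ranks and criteria

Let $(X,Y)$ be a random input and its label. Fix a predictor $h$ and a bounded loss $\ell\ge0$, and let $r(x)=\mathbb E[\ell(Y,h(x))\mid X=x]$ be the conditional risk.

A *rank* is a random variable $T$, uniform on $(0,1)$, that is computed from $X$ and independent randomness. Rejecting when $T\le\rho$ gives coverage $1-\rho$. The *rank of a score* $s$ is

$$
T=\mathbb P\big(s(X')>s(X)\mid X\big)+U\,\mathbb P\big(s(X')=s(X)\mid X\big), \tag{1}
$$

where $X'$ is an independent copy of $X$ and $U$ is an independent uniform variable. Thus high scores are rejected first and ties are broken at random. Put

$$
L_T(\rho)=\mathbb E\big[r(X)\mathbf 1\{T>\rho\}\big],
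$$

so that the selective risk at coverage $1-\rho$ is $L_T(\rho)/(1-\rho)$. The rank of $r$ minimizes $L_T(\rho)$ for all $\rho$ at once (Franc et al., 2021). We denote the minimum by $L^*(\rho)$.

A *criterion* is given by a weight $\nu>0$ on $(0,1)$ with $\int_0^1(1-\rho)\nu(\rho)\,d\rho<\infty$. With $w(t)=\int_0^t\nu$ and $G(a)=\int_0^a w$, its value is

$$
J(T)=\int_0^1L_T(\rho)\nu(\rho)\,d\rho=\mathbb E[r(X)w(T)].
$$

The two main instances are the population SELE loss, with ties counted by one half, and the population AuRC.

| criterion | $\nu(\rho)$ | $w(t)$ | $G(a)$ |
|---|---|---|---|
| SELE | $1$ | $t$ | $a^2/2$ |
| AuRC | $1/(1-\rho)$ | $-\ln(1-t)$ | $a+(1-a)\ln(1-a)$ |

For the rank of $r$, the events $\{r(X)>z\}$ and $\{T\le\mathbb P(r(X)>z)\}$ coincide almost surely. The optimal value is therefore

$$
J^*=\int_0^1L^*(\rho)\nu(\rho)\,d\rho=\int_0^\infty G\big(\mathbb P(r(X)>z)\big)\,dz. \tag{2}
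$$

### 2.2 Scores that are proper for the parts

Suppose that each input has a vector of part scores $\mathbf s(x)\in[0,1]^k$. The parts form $m$ groups of sizes $k_1,\dots,k_m$, and scores are comparable within a group. The case $m=1$ is a *common scale*, and the case $m=k$ is that of *separate scales*.

**Definition 1.** The vector $\mathbf s$ is *proper for the parts* if $r(x)=\Gamma(\mathbf s(x))$ for a Borel function $\Gamma\colon[0,1]^k\to\mathbb R_+$ that is non-decreasing, invariant under permutations within each group, and submodular:

$$
\Gamma(a\vee b)+\Gamma(a\wedge b)\le\Gamma(a)+\Gamma(b).
$$

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We call such a $\Gamma$ *admissible*.

**Example 1 (Additive loss).** Let the loss be a sum of part losses with conditional risks $r_j$. Suppose that the score is proper on the pooled parts of each group, i.e., $r_j(x)<r_{j'}(x')$ implies $s_j(x)<s_{j'}(x')$ whenever $j,j'$ are in the same group. Then $r_j=g(s_j)$ with one non-decreasing function $g$ per group, and the sum of these terms is admissible. For the Hamming loss, any non-decreasing $g$ with values in $[0,1]$ can occur.

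**Example 2 (Exact match).** Let part $j$ be wrong when $Z_j\le g(s_j(x))$, where $g$ is non-decreasing and $(Z_1,\dots,Z_k)$ is exchangeable and independent of $X$. The probability that some part is wrong is given by $\Gamma(a)=\mathbb E\max_j\mathbf 1\{Z_j\le g(a_j)\}$. This is admissible, since a maximum of non-decreasing functions of single coordinates is submodular.

An *aggregator* is given the distribution of $\mathbf s(X)$, but not $\Gamma$. It returns a rank computed from $\mathbf s(X)$ and independent randomness. Its *factor* is the least $D$ such that $J(T)\le DJ^*$ for all distributions and all admissible $\Gamma$.

**Problem 1 (Price of aggregation).** Find the smallest factor of an aggregator, and an aggregator that attains it.

By symmetry we may sort each group. From now on the scores of group $l$ are $s_{l,1}(x)\ge\dots\ge s_{l,k_l}(x)$. For a common scale we drop the index $l$.

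### 2.3 Running-mean rule

Let $Q_{l,i}$ be the rank (1) of the score $s_{l,i}$. Define

$$
W_{l,i}(x)=\mathbb E[w(Q_{l,i})\mid X=x],\qquad
B(x)=\min_{l}\ \min_{1\le n\le k_l}\ \frac1n\sum_{i=1}^nW_{l,i}(x). \tag{3}
$$

For SELE and a common scale, $W_i(x)$ is the fraction of inputs whose $i$-th worst part looks worse than the $i$-th worst part of $x$. Hence $B(x)$ is small if, for some $n$, the $n$ worst parts of $x$ are unusually bad.

Let $\delta_{l,j}=\frac1j-\frac1{j+1}$ for $j<k_l$, and let $\delta_{l,k_l}=\frac1{k_l}$. For $\mu=(\mu_{l,n})\in\mathbb R_+^k$ with total mass $|\mu|\le1$, put

$$
F(\mu)=\sum_{l=1}^m\ \sum_{1\le i\le j\le k_l}\delta_{l,j}\,G(\mu_{l,i}+\dots+\mu_{l,j}).
$$

**Theorem 1.** *The price of aggregation is*

$$
D^*=\sup_{0<|\mu|\le1}\frac{G(|\mu|)}{F(\mu)}. \tag{4}
$$

*If $D^*<\infty$, there is a rank $T$, computed from $B(X)$ and independent randomness, such that*

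$$
\mathbb E[w(T)\mid X]\le D^*B(X). \tag{5}
$$

*Every such rank satisfies $J(T)\le D^*J^*$ for all admissible $\Gamma$. The lower bound holds already for the Hamming loss. It remains valid if the aggregator also receives a fixed number of labeled examples and $J$ is averaged over them.*

We call a rank satisfying (5) a *running-mean rule*. The guarantee tolerates misspecification: if only $\Gamma(\mathbf s)\le r\le\beta\,\Gamma(\mathbf s)$ holds, the factor is at most $\beta D^*$, because $J(T)$ is linear and monotone in $r$.

### 2.4 Price for SELE and AuRC

Define

$$
\kappa_n=1+\frac13+\dots+\frac1{2n-1},\qquad \kappa=\kappa_{k_1}+\dots+\kappa_{k_m}.
$$

**Theorem 2.** *The price for SELE is $\kappa$. The price for the AuRC is $D_{\rm AuRC}=1/\min_{|\mu|=1}F(\mu)$, and*

$$
\max\{\kappa,\ 2\kappa-19\}\le D_{\rm AuRC}\le2\kappa .
$$

*In particular, $D_{\rm AuRC}=\ln k+O(1)$ for a common scale. For $k\ge2$ separate scales, $D_{\rm AuRC}=1/\big(1+(k-1)\ln(1-1/k)\big)$.*

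Since $F$ is convex, $D_{\rm AuRC}$ is given by a convex program in $k$ variables. For SELE, one may also simply reject inputs in increasing order of $B$. The proof shows that this has factor at most $2\kappa$.

**Example 3.** Take SELE and a common scale, and let $\mathbf s(X)$ be $(1,0)$ or $(\frac12,\frac12)$ with equal probability. Then $B$ is $\frac14$ and $\frac12$, respectively. Since $\kappa_2=\frac43$, the rule gives the two types mean ranks $\frac13$ and $\frac23$. If their risks are $1$ and $0$, then $J=\frac16$ and $J^*=\frac18$. If their risks are $1$ and $2$, then $J=\frac56$ and $J^*=\frac58$. Both ratios equal $\frac43$.

In applications one has a finite set of unlabeled inputs. The empirical AuRC of an ordering of $N$ examples is the mean of its empirical selective risks at coverages $\frac1N,\frac2N,\dots,1$.

**Theorem 3.** *From the score vectors of any inputs $x_1,\dots,x_N$, one can compute in polynomial time a random ordering with the following property. For every admissible $\Gamma$, its expected empirical AuRC is at most $2\kappa$ times that of the ordering by $r$. The expectations are over the labels and the random ordering.*

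### 2.5 Fixed formulas

The usual practice is to rank by $f(\mathbf s(x))$, where $f$ is a fixed function such as the sum or the maximum. Such an ordering ignores the distribution of the scores.

**Theorem 4.** *Consider SELE and $k\ge2$ scores on a common scale. Every fixed Borel function $f$ has factor at least $\sqrt k$, and the maximum has factor exactly $\sqrt k$. The factor of $f$ is infinite unless $a_1>a_1'$ implies $f(a)>f(a')$ for all sorted vectors $a,a'$.*

The last condition excludes the sum, the mean of the $j\ge2$ largest scores, and every order statistic other than the maximum.

The lower bounds carry over to the AuRC after division by two. Indeed, the AuRC of any rank is at least its SELE loss, and by (2) the optimal AuRC is at most twice the optimal SELE loss. The latter comparison is due to Franc et al. (2021), and we use it for the optimal values only. It fails for general scores: one error on the most confident of $N$ examples gives the ratio $H_N=\sum_{i\le N}1/i$.

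## 3 Price of Aggregation in the Three Rejection Models

In this section there are $k\ge2$ scores on a common scale. The aggregator returns one rank, which has to serve all values of the model parameter. The threshold $\rho$ is then tuned optimally for the true risk, so the results measure the quality of the ordering alone.

### 3.1 Cost-based model

With reject cost $\varepsilon>0$, the value of a rank is $\min_{\rho\in[0,1]}(L_T(\rho)+\varepsilon\rho)$. The factor of an aggregator compares this with $\min_\rho(L^*(\rho)+\varepsilon\rho)$, in the worst case over the distribution, $\Gamma$ and $\varepsilon$.

**Theorem 5.** *The price in the cost-based model is $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$.*

The upper bound is attained by replacing the running means in (3) with running upper quantiles of $Q_1,\dots,Q_n$.

### 3.2 Bounded-improvement model

With target risk $\lambda$, one maximizes the coverage subject to $L_T(\rho)/(1-\rho)\le\lambda$.

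**Theorem 6.** *For every aggregator there is an instance with the Hamming loss and $\lambda=\frac12$ in which the optimal coverage is $\frac12$, but no threshold with positive coverage meets the target.*

### 3.3 Bounded-coverage model

With target coverage $\omega\in(0,1]$, the value of a rank is $\min_{\rho\le1-\omega}L_T(\rho)/(1-\rho)$. The factor compares this with the optimum $L^*(1-\omega)/\omega$, in the worst case over the distribution, $\Gamma$ and $\omega$.

**Theorem 7.** *The price in the bounded-coverage model is exactly $k$, and the maximum attains it.*

### 3.4 Summary

A score that is proper for the whole prediction has factor one for each objective below. For a score that is proper for the parts, the prices are as follows.

| objective | price | rule |
|---|---|---|
| SELE | $1+\frac13+\dots+\frac1{2k-1}$ | running means |
| AuRC | $\ln k+O(1)$ | running means |
| cost-based | $(1+o(1))\ln k/\ln\ln k$ | running quantiles |
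| bounded-coverage | $k$ | maximum |
| bounded-improvement | $\infty$ | none |

## 4 Related Works

The rejection models, proper scores and SELE are taken from Franc et al. (2021). Zhou et al. (2025) derived the weight $-\ln(1-t)$ of the population AuRC. The population SELE loss coincides with the area under the generalized risk-coverage curve of Traub et al. (2024). Aggregation of part scores has been compared empirically for pixels by Kahl et al. (2024) and for tokens by Gupta et al. (2024), who also learn deferral rules from quantiles of the token scores. We know of no earlier worst-case guarantee for such aggregation.

Our price is an instance of *distortion*, the loss caused by knowing only ordinal information (Procaccia and Rosenschein, 2006). The closest result is due to Chakrabarty and Swamy (2014). Their agents share one unknown utility scale, and a lottery over outcomes approximates the best welfare for all scales within a logarithmic factor. They select one outcome and maximize, so choosing a good outcome with small probability already gives a guarantee. We order a whole population and minimize, so a bad order chosen with small probability can destroy the guarantee. Distortion of complete rankings is studied, under other assumptions on the utilities, by Benadè et al. (2019) and Kizilkaya et al. (2026).

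The ranks $Q_{l,i}$ can be viewed as dependent p-values. Logarithmic corrections for arbitrary dependence are known for other merging rules (Hommel, 1983; Vovk and Wang, 2020). Gasparin et al. (2025) use the minimum of running means for exchangeable p-values, where no logarithm arises. For SELE, our Lemma 4 says that $\kappa B$ is a p\*-variable in the sense of Wang (2024). With separate scales this is his Bonferroni rule, and the passage to a uniform variable by Strassen's theorem also appears in his work. The factor two for sorting by $B$ follows the argument of Meng (1994).

Two further tools are borrowed. Lemma 3 splits a submodular function into successive increments, as in the greedy algorithm of Edmonds (1970). The vector in Lemma 5 is the weighting of the metric space $\{\ln1,\dots,\ln k\}$, and $\kappa_k$ is its magnitude (Leinster and Willerton, 2013).

## 5 Conclusions

The order of the conditional risks suffices for optimal rejection only at the level at which predictions are rejected. Passing from parts to wholes has a price, and we have computed it. The price is logarithmic for SELE and the AuRC, provided that the scores share a scale and are compared across unlabeled inputs. It is polynomial if either condition is dropped. The three rejection models have three different prices.

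Two questions remain open. We know only the leading term of the price in the cost-based model. Our results also concern the worst case, and the behavior of the running-mean rule on real token or landmark scores has not been tested.

## Appendix A. Proofs of theorems from Section 2

### A.1 Proof of Theorem 1

We use four lemmas. The first is a known form of the theorem of Strassen (1965); see Shaked and Shanthikumar (2007, Theorems 4.A.3 and 4.A.5). We write $q_Z$ for the quantile function of $Z$.

**Lemma 1.** *Let $A$ and $Z$ be integrable random variables with $\int_0^aq_A\ge\int_0^aq_Z$ for all $a\in[0,1]$. Then from $A$ and independent randomness one can generate $Z'$, distributed as $Z$, with $\mathbb E[Z'\mid A]\le A$.*

**Lemma 2.** *For every rank $T$ and every random variable $c\in[0,1]$, we have $\mathbb E[c\,w(T)]\ge G(\mathbb Ec)$.*

*Proof.* Let $a=\mathbb Ec$. The cases $a\in\{0,1\}$ are trivial. Otherwise take expectations in $(c-\mathbf 1\{T\le a\})(w(T)-w(a))\ge0$. ∎

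**Lemma 3.** *For every admissible $\Gamma$ there are functions $v_{l,i}(x)$ such that*

- (a) $\sum_{l,i}v_{l,i}=r$;
- (b) $v_{l,1}\ge\dots\ge v_{l,k_l}\ge0$ *for each $l$;*
- (c) $\sum_{l,i}\mathbb E\big[v_{l,i}(X)\mathbf 1\{Q_{l,i}>\rho\}\big]\le L^*(\rho)$ *for each $\rho\in(0,1)$.*

*Consequently, $\mathbb E[r(X)B(X)]\le J^*$.*

*Proof.* Number the coordinates $1,\dots,k$ group by group. For $a\in[0,1]^k$ let $a^{[i]}=(a_1,\dots,a_i,0,\dots,0)$, and define

$$
v_1(a)=\Gamma(a^{[1]}),\qquad v_i(a)=\Gamma(a^{[i]})-\Gamma(a^{[i-1]})\quad(i\ge2).
$$

These numbers are non-negative and sum to $\Gamma(a)$. Evaluating them at $a=\mathbf s(x)$ gives (a). Moreover,

$$
c\le a\ \text{ and }\ c_i=a_i\quad\Longrightarrow\quad v_i(a)\le v_i(c). \tag{6}
$$

For $i=1$ this is an equality. For $i\ge2$ it is submodularity applied to $c^{[i]}$ and $a^{[i-1]}$, whose maximum is $a^{[i]}$ and whose minimum is $c^{[i-1]}$.

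To prove (b), let $i$ and $i+1$ be in the same group, with $a_i\ge a_{i+1}$. Let $c$ be $a$ with coordinate $i$ set to zero. By (6), followed by symmetry and monotonicity,

$$
v_{i+1}(a)\le\Gamma(c^{[i+1]})-\Gamma(a^{[i-1]})\le\Gamma(a^{[i]})-\Gamma(a^{[i-1]})\le v_i(a).
$$

For $i=1$ the last step uses $\Gamma(0)\ge0$.

To prove (c), choose $y_i\in[0,1]$ with $\mathbb P(s_i(X)>y_i)\le\rho\le\mathbb P(s_i(X)\ge y_i)$, and write $a=\mathbf s(X)$. By (1), almost surely $Q_i>\rho$ implies $a_i\le y_i$, and $Q_i\le\rho$ implies $a_i\ge y_i$. Apply (6) with $c=a\wedge y$, to $a$ in the first case and to $y$ in the second. For any rank $T$ this gives

$$
\begin{aligned}
\sum_i\Big(v_i(a)\mathbf 1\{Q_i>\rho\}+v_i(y)\mathbf 1\{Q_i\le\rho\}\Big)
&\le\sum_iv_i(a\wedge y)=\Gamma(a\wedge y)\\
&\le\Gamma(a)\mathbf 1\{T>\rho\}+\Gamma(y)\mathbf 1\{T\le\rho\}.
\end{aligned}
$$

After taking expectations, the term $\rho\,\Gamma(y)$ appears on both sides and cancels. Taking $T$ to be the rank of $r$ yields (c).

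Finally, put $v_{l,k_l+1}=0$. Summation by parts and (b) give

$$
\sum_iv_{l,i}W_{l,i}=\sum_n(v_{l,n}-v_{l,n+1})\sum_{i\le n}W_{l,i}\ \ge\ B\sum_nn(v_{l,n}-v_{l,n+1})=B\sum_iv_{l,i}. \tag{7}
$$

Hence $\mathbb E[rB]\le\sum_{l,i}\mathbb E[v_{l,i}\,w(Q_{l,i})]$. Integrating (c) against $\nu$ bounds the right-hand side by $J^*$. ∎

**Lemma 4.** *Let $D^*$, defined by (4), be finite. Then $D^*\,\mathbb E[c\,B(X)]\ge G(\mathbb Ec)$ for every random variable $c\in[0,1]$. In particular, $D^*\int_0^aq_B\ge G(a)$ for all $a\in[0,1]$.*

*Proof.* Replacing $c$ by $\mathbb E[c\mid X]$, we may assume that $c$ is a function of $X$. Let $(l(x),n(x))$ be the first minimizer in (3), and put

$$
\mu_{l,n}=\mathbb E\big[c\,\mathbf 1\{l(X)=l,\ n(X)=n\}\big].
$$

Then $|\mu|=\mathbb Ec$. Since $\frac1n=\sum_{j=n}^{k_l}\delta_{l,j}$, we have

$$
\mathbb E[cB]=\sum_l\sum_{i\le j}\delta_{l,j}\,\mathbb E\big[c\,\mathbf 1\{l(X)=l,\ i\le n(X)\le j\}\,w(Q_{l,i})\big].
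$$

By Lemma 2, each expectation on the right is at least $G(\mu_{l,i}+\dots+\mu_{l,j})$. Thus $\mathbb E[cB]\ge F(\mu)\ge G(|\mu|)/D^*$. For the last claim, let $c$ select the fraction $a$ of inputs with the smallest $B$, with ties broken at random. ∎

*Upper bound.* The variable $B$ is integrable because $0\le B\le W_{1,1}$. By Lemma 4, Lemma 1 applies to $A=D^*B(X)$ and $Z=w(U)$. The function $w$ is continuous and strictly increasing, so $T=w^{-1}(Z')$ is a rank satisfying (5). For any rank satisfying (5), Lemma 3 gives

$$
J(T)=\mathbb E\big[r(X)\,\mathbb E[w(T)\mid X]\big]\le D^*\,\mathbb E[rB]\le D^*J^*.
$$

*Lower bound.* Fix $\mu$ with $0<|\mu|\le1$. With probability $\mu_{l,n}$ let the input have *type* $(l,n)$: the first $n$ scores of group $l$ equal $1/n$, and all other scores are zero. With the remaining probability let all scores be zero. Let $T$ be the rank returned for this distribution by an aggregator with factor $D<\infty$.

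Let $r_{l,j}$ be the number of scores in group $l$ that are at least $1/j$. This is a Hamming risk as in Example 1. It equals $n$ on type $(l,n)$ if $n\le j$, and it is zero in all other cases. By (2), its optimal value is

$$
J^*_{l,j}=\sum_{i\le j}G(\mu_{l,i}+\dots+\mu_{l,j}).
$$

The function $\sum_{l,j}\delta_{l,j}r_{l,j}$ is the indicator of $\{\mathbf s\ne0\}$, an event of probability $|\mu|$. By Lemma 2,

$$
G(|\mu|)\le\sum_{l,j}\delta_{l,j}\,\mathbb E[r_{l,j}\,w(T)]\le D\sum_{l,j}\delta_{l,j}J^*_{l,j}=D\,F(\mu).
$$

Hence $D\ge D^*$.

Now let the aggregator also receive $N$ labeled examples. Replace $r_{l,j}$ by $\eta\,r_{l,j}$, so that each part is wrong with probability at most $\eta$. Let $T_0$ be the rank obtained by running the aggregator on the same random inputs with all parts labeled correct. It does not depend on $l$, $j$ or $\eta$. The two samples differ with probability at most $Nk\eta$, and every rank has $J/\eta\le kG(1)$. So the averaged $J/\eta$ tends to $\mathbb E[r_{l,j}\,w(T_0)]$ as $\eta\to0$, while $J^*/\eta=J^*_{l,j}$. The preceding argument therefore applies to $T_0$. ∎

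### A.2 Proof of Theorem 2

**Lemma 5.** *Let $K$ be the $k\times k$ matrix with entries $K_{n,n'}=\min(n,n')/\max(n,n')$. Put $\tau_0=\tau_k=1$ and $\tau_n=\frac1{2n+1}$ for $0<n<k$, and let $u_n=(\tau_{n-1}+\tau_n)/2$. Then $Ku=\mathbf 1$ and $|u|=\kappa_k$.*

*Proof.* Clearly $|u|=1+\sum_{n=1}^{k-1}\tau_n=\kappa_k$. For $0\le n<k$ we have $n(1+\tau_n)=(n+1)(1-\tau_n)$. With this identity, upward and downward induction on $n$ give, respectively,

$$
\sum_{i\le n}iu_i=\frac{n(1+\tau_n)}2,\qquad\sum_{i>n}\frac{u_i}i=\frac{1-\tau_n}{2n}\qquad(1\le n\le k).
$$

Therefore $(Ku)_n=\frac1n\sum_{i\le n}iu_i+n\sum_{i>n}u_i/i=1$. ∎

*SELE.* Let $K$ now be block diagonal, with one block from Lemma 5 per group, and let $u$ be the concatenation of the corresponding vectors. Then $Ku=\mathbf 1$ and $u^\top Ku=|u|=\kappa$. Expanding the squares gives

$$
\sum_l\sum_{i\le j}\delta_{l,j}(\mu_{l,i}+\dots+\mu_{l,j})^2=\mu^\top K\mu .
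$$

Indeed, the product $\mu_{l,n}\mu_{l,n'}$ occurs when $i\le\min(n,n')$ and $j\ge\max(n,n')$, and the corresponding $\delta_{l,j}$ sum to $1/\max(n,n')$. In particular $K$ is positive semidefinite, and the Cauchy–Schwarz inequality gives

$$
|\mu|^2=(\mu^\top Ku)^2\le\kappa\,\mu^\top K\mu, \tag{8}
$$

with equality at $\mu=u/\kappa$. Since $G(|\mu|)/F(\mu)=|\mu|^2/\mu^\top K\mu$, the price is $\kappa$.

If $T$ is the rank of $-B$, then $B=q_B(T)$ almost surely. Lemma 4 gives $t\,q_B(t)\ge\int_0^tq_B\ge t^2/(2\kappa)$, so $T\le2\kappa B$. By Lemma 3, this rank has factor at most $2\kappa$.

*AuRC.* Here $G(a)=\sum_{d\ge2}\frac{a^d}{d(d-1)}$, and the coefficients sum to one. For $a,b\in[0,1]$, both $a^d$ and $b^d$ are non-increasing in $d$. Chebyshev's sum inequality thus gives $G(ab)\ge G(a)G(b)$. Hence $F(\mu)\ge G(|\mu|)F(\mu/|\mu|)$, and (4) becomes $1/\min_{|\mu|=1}F(\mu)$.

The series also shows that

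$$
\frac{a^2}2\le G(a)\le\frac{a^2+a^3}2\le a^2 .
$$

Together with (8) and its equality case, this gives $\kappa\le D_{\rm AuRC}\le2\kappa$.

It remains to bound the cubic term at $\mu=u/\kappa$. Since $\frac1{2n+1}\le\frac12\ln\frac{n+1}n$, within a group we have $u_i+\dots+u_j\le1+\frac12\ln(j/i)$. Consequently,

$$
\sum_{i\le j}(u_i+\dots+u_j)^3\le j\int_0^1\Big(1-\frac12\ln y\Big)^3dy=\frac{19}4\,j .
$$

Moreover, $\sum_jj\,\delta_{l,j}=H_{k_l}\le2\kappa_{k_l}$. Summing over the groups,

$$
F(u/\kappa)\le\frac1{2\kappa}+\frac1{2\kappa^3}\cdot\frac{19}4\cdot2\kappa=\frac1{2\kappa}\Big(1+\frac{19}{2\kappa}\Big),
$$

and so $D_{\rm AuRC}\ge2\kappa-19$.

For a common scale, $2\kappa_k=\ln k+O(1)$. For separate scales, $F(\mu)=\sum_lG(\mu_{l,1})$, whose minimum over $|\mu|=1$ is $kG(1/k)$ by convexity. ∎

### A.3 Proof of Theorem 3

Number the positions so that position 1 is rejected first. The empirical AuRC equals $\frac1N\sum_iw_i\ell_i$, where $\ell_i$ is the loss at position $i$ and $w_i=H_N-H_{N-i}$, with $H_0=0$.

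The ratio $w_i/i$ is the mean of $\frac1N,\dots,\frac1{N-i+1}$. It is therefore non-decreasing in $i$ and at least $1/N$. Since $\sum_iw_i=N$, it follows that

$$
\sum_{i\le j}w_i\le\frac{N}{N(N+1)/2}\sum_{i\le j}i\le\frac{j(j+1)}N .
$$

Compute $B$ for SELE under the uniform distribution on the $N$ inputs, and put $b_t=2\kappa\big(B(x_t)+\frac1{2N}\big)$. By Lemma 4 and Theorem 2, any $j$ of the numbers $b_t$ sum to at least $j^2/N+\kappa j/N\ge j(j+1)/N$.

By Lemma 1, a uniform index $t$ can be coupled with a uniform position $i$ so that $\mathbb E[w_i\mid t]\le b_t$. Such a coupling is a doubly stochastic matrix satisfying $N$ linear inequalities, so it can be found by linear programming. Its Birkhoff decomposition, also computable in polynomial time, gives a random ordering.

Let $r_{(1)}\ge\dots\ge r_{(N)}$ be the sorted risks. The optimal SELE value under the uniform distribution is $\frac1N\sum_ir_{(i)}\frac{i-1/2}N$. By Lemma 3, the expected empirical AuRC of our ordering is at most

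$$
\frac1N\sum_tr(x_t)b_t\le\frac{2\kappa}N\sum_ir_{(i)}\frac iN\le\frac{2\kappa}N\sum_ir_{(i)}w_i .
$$

The last expression is $2\kappa$ times the expected empirical AuRC of the ordering by $r$. ∎

### A.4 Proof of Theorem 4

*Lower bounds.* Suppose that $a_1>a_1'$ and $f(a)\le f(a')$. Let $\mathbf s(X)=a$ with probability $\pi$, and $\mathbf s(X)=a'$ otherwise. Let $\Gamma$ count the scores that are at least $a_1$, so that $\Gamma(a)\ge1$ and $\Gamma(a')=0$. The mean rank of $a$ is at least $\frac12$. Hence $J\ge\Gamma(a)\pi/2$, while $J^*=\Gamma(a)\pi^2/2$. Letting $\pi\to0$ shows that the factor is infinite.

A finite factor thus requires $f(a)>f(a')$ for $a=(1,0,\dots,0)$ and $a'=(\frac12,\dots,\frac12)$. Give $a'$ probability $\pi=1/(1+\sqrt k)$ and $a$ the rest, and let $\Gamma$ count the positive scores. Then

$$
J=\frac12+(k-1)\Big(\pi-\frac{\pi^2}2\Big)=\frac k{1+\sqrt k},\qquad
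J^*=\frac12+(k-1)\frac{\pi^2}2=\frac{\sqrt k}{1+\sqrt k},
$$

and the ratio is $\sqrt k$.

*Upper bound.* The rank of the maximum is $Q_1$. By Lemma 3, $v_1\le r\le kv_1$, where $v_1=\Gamma(s_1,0,\dots,0)$. For $y>0$ and $1<z<k$, define the events $E_y=\{v_1>y\}$ and $E_{y,z}=E_y\cap\{r>zv_1\}$, with probabilities $e_y$ and $e_{y,z}$. Then

$$
r=\int_0^\infty\Big(\mathbf 1_{E_y}+\int_1^k\mathbf 1_{E_{y,z}}\,dz\Big)dy. \tag{9}
$$

Since $v_1$ is a non-decreasing function of $s_1$, we have $E_y=\{Q_1\le e_y\}$ almost surely, and so $\mathbb E[Q_1\mathbf 1_{E_y}]=e_y^2/2$. Lemma 2 applied to $E_y\setminus E_{y,z}$, followed by the AM–GM inequality, gives

$$
\mathbb E[Q_1\mathbf 1_{E_{y,z}}]\le e_ye_{y,z}-\frac{e_{y,z}^2}2\le\sqrt k\,\frac{e_{y,z}^2}2+\frac{e_y^2}{2(1+\sqrt k)} .
$$

Because $1+\frac{k-1}{1+\sqrt k}=\sqrt k$, we obtain

$$
J(Q_1)\le\sqrt k\int_0^\infty\Big(\frac{e_y^2}2+\int_1^k\frac{e_{y,z}^2}2\,dz\Big)dy\le\sqrt k\,J^* .
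$$

The last step is (9) combined with Lemma 2 for the rank of $r$. ∎

## Appendix B. Proofs of theorems from Section 3

### B.1 Proof of Theorem 5

*Upper bound.* Fix an integer $b\ge3$. Let $V$ be the minimum, over $1\le n\le k$, of the $\lceil n/b\rceil$-th largest of $Q_1,\dots,Q_n$. Since $V$ always equals one of the $Q_i$, it has a continuous distribution function $\Phi$. Hence $T=\Phi(V)$ is a rank, and $\{V>\rho\}=\{T>\Phi(\rho)\}$ almost surely. Fix $\rho\in(0,1)$.

If $V>\rho$, then $\sum_{i\le n}\mathbf 1\{Q_i>\rho\}\ge n/b$ for every $n$. Summation by parts as in (7) gives $\sum_iv_i\mathbf 1\{Q_i>\rho\}\ge r/b$. By Lemma 3(c),

$$
L_T(\Phi(\rho))\le b\,L^*(\rho).
$$

If $V\le\rho$, then for some $n$ fewer than $j=\lceil n/b\rceil$ of $Q_1,\dots,Q_n$ exceed $\rho$. If $j=1$, this implies $Q_1\le\rho$. If $j\ge2$, then $n>b(j-1)\ge bj/2$, and

$$
\sum_{i=1}^k\frac{\mathbf 1\{Q_i\le\rho\}}i\ge\sum_{i=j}^n\frac1i\ge\ln\frac{n+1}j\ge\ln\frac b2 .
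$$

The left-hand side has mean $\rho H_k$. Markov's inequality therefore gives

$$
\Phi(\rho)\le\rho\Big(1+\frac{H_k}{\ln(b/2)}\Big).
$$

At $\rho\in\{0,1\}$ all ranks have the same cost. So the factor of $T$ is at most $\max\{b,\ 1+H_k/\ln(b/2)\}$. For large $k$, the choice $b=\lceil\ln k/\ln\ln k\rceil$ gives the upper bound.

*Lower bound.* Let $b,d\ge2$ be integers with $b^{d-1}\le k$, and let $M>0$. Take $d$ equally likely types. Type $t$ has $b^{t-1}$ scores equal to $1/t$, and its other scores are zero. Put $\rho_0=M/(M+d)$. For any rank $T$, some type $t$ satisfies

$$
\mathbb P(T>\rho_0\mid\text{type }t)\ge1-\rho_0 .
$$

For this $t$, let $\Gamma$ count the scores that are at least $1/t$, and let $\varepsilon=b^{t-1}/M$. Type $t'$ has risk $b^{t'-1}$ if $t'\le t$, and zero otherwise. Rejecting exactly type $t$ costs at most

$$
\frac1d\Big(\varepsilon+\frac{b^{t-1}}{b-1}\Big)=\frac\varepsilon d\Big(1+\frac M{b-1}\Big).
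$$

For the rank $T$, a threshold $\rho\ge\rho_0$ costs at least $\varepsilon\rho_0$. A threshold $\rho<\rho_0$ costs at least $\frac1dM\varepsilon(1-\rho_0)=\varepsilon\rho_0$. The factor is therefore at least

$$
\frac d{(1+d/M)\,(1+M/(b-1))}.
$$

Choose $b=\lceil\ln k\rceil+1$, $d=1+\lfloor\ln k/\ln b\rfloor$ and $M=\sqrt{d(b-1)}$. Then $d\sim\ln k/\ln\ln k$ and $d/(b-1)\to0$, so the denominator tends to one. ∎

### B.2 Proof of Theorem 6

Let $a=(1,0,\dots,0)$ and $a'=(\frac12,\dots,\frac12)$ be equally likely. Consider two Hamming risks as in Example 1, both with $g(0)=0$.

- For $g(\frac12)=g(1)=\frac12$, the risks of $a$ and $a'$ are $\frac12$ and $\frac k2$. The target is met only if $a'$ is almost surely rejected.
- For $g(\frac12)=\frac1{2k}$ and $g(1)=1$, the risks are $1$ and $\frac12$. The target is met only if $a$ is almost surely rejected.

The optimal coverage is $\frac12$ in both cases, and the aggregator returns the same rank $T$ for both. Suppose that thresholds $\rho_1<1$ and $\rho_2<1$ meet the target in the respective cases. Then the event $\{T>\max(\rho_1,\rho_2)\}$ has positive probability but almost surely contains neither type, a contradiction. ∎

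### B.3 Proof of Theorem 7

By Lemma 3, for every $\rho\in(0,1)$,

$$
L_{Q_1}(\rho)\le k\,\mathbb E\big[v_1\mathbf 1\{Q_1>\rho\}\big]\le k\,L^*(\rho).
$$

At $\rho=0$ all ranks are optimal. Taking $\rho=1-\omega$ shows that the maximum has factor at most $k$.

Conversely, let $a=(1,0,\dots,0)$ have probability $\pi\in(0,1)$, and let $a'=(\frac12,\dots,\frac12)$ have probability $1-\pi$. If $\Gamma$ counts the scores equal to one, the optimum at $\omega=1-\pi$ is zero. A finite factor therefore forces $\{T>\pi\}=\{\mathbf s(X)=a'\}$ almost surely.

Now let $\Gamma$ count the positive scores, and let $\omega=\pi$. The optimum is $1$, while every threshold on $T$ has selective risk at least $\pi+k(1-\pi)$. Letting $\pi\to0$ completes the proof. ∎
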